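# Limits of Frozen-Gravity Successive Conic Optimization for Close-Range Rendezvous in Elliptic Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successive conic method of Lu and Liu plans a rendezvous by freezing the radius in the inverse-square law at its previous iterate. This paper bounds what any improvement of its convergence can achieve. The setting is a target in a noncircular elliptic orbit, continuous time, and only thrust and endpoint constraints. The separation is small, the thrust bound is proportional to it, and the stopping tolerance is small relative to it. For a phasing maneuver of $N$ revolutions from periapsis with sufficient thrust, every converged solution costs at least $C(e)N$ times the optimum, up to an arbitrarily small relative error. The constant $C(e)$ is explicit, exceeds $3\pi/2$ at every eccentricity $e$, and is unbounded as $e\to1$. Among solutions with short burns, this factor is asymptotically the exact worst case over all initial offsets as $N\to\infty$. For $N\ge4$, there is a range of lower thrust in which the mission is feasible but no converged solution exists. Finally, on a half-revolution position-targeting problem with sufficient thrust, the iteration started from the target's orbit is proved to terminate, with a cost ratio that is unbounded as $e\to1$.

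## I. Introduction

Onboard planning of a rendezvous calls for an algorithm that terminates and returns an economical trajectory. Lu and Liu [1] approach this task with a sequence of second-order cone programs. They treat thrust and mass as in powered descent guidance [2], and they replace the gravitational acceleration $-\boldsymbol r/\|\boldsymbol r\|^3$ by $-\boldsymbol r/\rho(t)^3$, where $\rho$ is the radius history of the preceding solution. The construction extends the linear gravity model of Jezewski [3] and resembles the iteration of Banks and Dinesh [4]. A converged trajectory obeys the exact equations of motion, and in [1] it is identified with the solution of the original problem. Convergence itself is supported there by computation and left unproved.

It is known that fixed points of such iterations need not be optimal. Hespe and Werner [5] show this for quasi-linear parameter-varying predictive control; see also Lemma 2.2 of Floch et al. [6]. Kamaldar [7] estimates the optimality gap of a frozen-coefficient controller with quadratic subproblems. The cause is that the adjoint equation omits the derivative of the frozen coefficient. These results do not determine the size of the loss in a minimum-fuel rendezvous. One might expect it to vanish with the separation, because the target's radius then predicts the chaser's radius almost exactly.

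This paper shows that the relative loss persists at arbitrarily small separation and has no uniform bound. The lower bounds apply to every solution that agrees with its own reference profile. They therefore survive any change of the initial guess, damping, or averaging of past iterates. To the author's knowledge, neither the sharp ratio nor the nonexistence of converged solutions established here has appeared before. Methods that use the Jacobian of gravity, such as [8,9], are not subject to these bounds.

Two mechanisms are responsible. First, every primer vector of the frozen model is periodic, so a converged solution repeats the same burns on each revolution, to leading order. Second, over a whole revolution, short burns can occur only where the radius is at least the semimajor axis, so they cannot exploit the high speed at periapsis. Section IV uses the first fact to obtain a loss proportional to the number of revolutions and a range of thrust with no converged solution. Section V uses the second to find the sharp constant for short burns. Section VI gives a case in which the iteration provably stops at a costly trajectory. All results concern the small-separation regime defined in Sec. II. The tools are primer vector theory [10], the moment formulation of minimum-fuel control [11], and the classical variations of Keplerian motion [12].

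## II. Problem Formulation

Choose units in which the gravitational parameter and the target's semimajor axis equal one. The target has eccentricity $0<e<1$ and is at periapsis at $t=0$. With the eccentric anomaly $E$ defined by $t=E-e\sin E$, write

$$X=\cos E,\quad Y=\sin E,\quad b=\sqrt{1-e^2},\quad R=1-eX$$

The target's position and velocity are

$$\boldsymbol r_t=(X-e,\ bY,\ 0),\qquad \boldsymbol V_t=(-Y,\ bX,\ 0)/R$$

Its radius is $R$, and $\boldsymbol n=\boldsymbol r_t/R$ is the radial direction. Its greatest speed is $V_p=(1+e)/b$, attained at periapsis in the direction $\boldsymbol j=(0,1,0)$. The perimeter of the orbit is denoted by $L$, and $L>4$.

Let $\boldsymbol x=(\boldsymbol r,\dot{\boldsymbol r})$ be the chaser's state, $z$ the logarithm of its mass, and $\boldsymbol\tau$ its thrust acceleration. Problem P is to minimize $J=\int_0^{t_f}\sigma\,dt$ subject to

$$\ddot{\boldsymbol r}=-\boldsymbol r/\|\boldsymbol r\|^3+\boldsymbol\tau,\qquad \|\boldsymbol\tau\|=\sigma\le T_{\max}\exp(-z)\tag{1}$$

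$$\dot z=-\sigma/v_{\rm ex},\qquad z(0)=0\tag{2}$$

$$\boldsymbol x(0)=\boldsymbol x_t(0)+\varepsilon\boldsymbol a,\qquad \boldsymbol x(t_f)=\boldsymbol x_t(t_f)\tag{3}$$

Here $\varepsilon>0$ measures the separation, $\boldsymbol a\in\mathbb R^6$, and $T_{\max}=\kappa\varepsilon$ with $\kappa>0$. The flight time is $t_f=2\pi N$ for an integer $N\ge1$, except in Sec. VI, where $t_f=\pi$ and only the final position is prescribed. This is the problem of [1] without the corridor, plume, and interior-point constraints.

The infimum of P is denoted by $J^*$. The propellant fraction is $1-\exp(-J/v_{\rm ex})$, so cost ratios and propellant ratios have the same limits as $\varepsilon\to0$.

Given continuous reference profiles $\rho>0$ and $\zeta$, the subproblem SP$(\rho,\zeta)$ of [1] replaces Eq. (1) by

$$\ddot{\boldsymbol r}=-\boldsymbol r/\rho^3+\boldsymbol\tau,\qquad \|\boldsymbol\tau\|\le\sigma\le T_{\max}\exp(-\zeta)(1-z+\zeta)\tag{4}$$

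The successive procedure solves it, takes $(\|\boldsymbol r\|,z)$ as the next reference, and stops when two consecutive histories of $(\boldsymbol x,z)$ differ by at most a tolerance $\delta$.

**Definition 1:** An optimal solution of SP$(\rho,\zeta)$ is *$\delta$-consistent* if $|\rho-\|\boldsymbol r\||\le\delta$ and $|\zeta-z|\le\delta$ on $[0,t_f]$.

Every output of the procedure is $\delta$-consistent, and an exact fixed point is $0$-consistent. The definition does not restrict how the reference was obtained.

**Definition 2:** Fix $e$, $t_f$, $\kappa$, $v_{\rm ex}$, and $\boldsymbol a_0$. A statement holds *near $\boldsymbol a_0$* if there is an $\eta>0$ such that it holds whenever $\varepsilon\le\eta$, $\|\boldsymbol a-\boldsymbol a_0\|\le\eta$, and $\delta\le\eta\varepsilon$.

The last condition makes the error in the dynamics small compared with the maneuver. If a statement does not hold near $\boldsymbol a_0$, it fails along a *vanishing sequence*, meaning one with $\varepsilon\to0$, $\boldsymbol a\to\boldsymbol a_0$, and $\delta/\varepsilon\to0$.

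The main example is phasing, in which the chaser trails the target on the same orbit by a time $\varepsilon$. Then $\boldsymbol a=\boldsymbol a_{\rm ph}+O(\varepsilon)$, where $\boldsymbol a_{\rm ph}=-\dot{\boldsymbol x}_t(0)$.

## III. Structure of Converged Solutions

Write $\boldsymbol r=\boldsymbol r_t+\varepsilon\boldsymbol w$, $\boldsymbol\tau=\varepsilon\boldsymbol u$, and $\rho=R+\varepsilon\chi$. To first order, Eqs. (1) and (4) become, respectively,

$$\ddot{\boldsymbol w}=G\boldsymbol w+\boldsymbol u,\qquad G=(3\boldsymbol n\boldsymbol n^T-I)/R^3\tag{5}$$

$$\ddot{\boldsymbol w}=-\boldsymbol w/R^3+3\chi\boldsymbol n/R^3+\boldsymbol u\tag{6}$$

In both cases the initial state is $\boldsymbol a_0$, the prescribed final components are zero, $\|\boldsymbol u\|\le\kappa$, and the cost is $\int\|\boldsymbol u\|dt$. A control meeting these requirements for Eq. (5) is called *admissible*. The minimization problem for Eq. (6) is called the limit subproblem LS$(\chi)$.

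The scalar equation $\ddot\phi=-\phi/R^3$ has the solutions $X-e$ and $Y$, whose Wronskian is one. Hence the primer vectors of Eq. (6) are

$$\boldsymbol p=\boldsymbol m_1(X-e)+\boldsymbol m_2Y,\qquad \boldsymbol m_1,\boldsymbol m_2\in\mathbb R^3\tag{7}$$

In the position-only problem $\boldsymbol p(\pi)=0$, so $\boldsymbol m_1=0$. A *threshold control* is one of the form

$$\boldsymbol u=\begin{cases}\kappa\,\boldsymbol p/\|\boldsymbol p\|,&\|\boldsymbol p\|>h\\0,&\|\boldsymbol p\|\le h\end{cases}\tag{8}$$

with $\boldsymbol p\not\equiv0$ and $h\ge0$. Every threshold control is $2\pi$-periodic.

**Lemma 1:** If LS$(\chi)$ is feasible, its solution is unique and is a threshold control. If the optimal cost is less than $\kappa t_f$, some feasible control has $\|\boldsymbol u\|_\infty<\kappa$. Conversely, a feasible threshold control with $h>0$ is optimal.

*Proof:* The terminal condition has the form $\mathcal A\boldsymbol u=\boldsymbol d$, with $\mathcal A$ linear and onto. The linear functionals of $\mathcal A\boldsymbol u$ are the integrals $\int\boldsymbol p\cdot\boldsymbol u\,dt$ with $\boldsymbol p$ as in Eq. (7). A minimizer exists by weak-* compactness.

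Take a supporting hyperplane to the convex set $\{(\mathcal A\boldsymbol u,c):\|\boldsymbol u\|_\infty\le\kappa,\ c\ge\int\|\boldsymbol u\|dt\}$ at the optimal point. It gives $(\boldsymbol p,h)\ne0$, with $h\ge0$, such that every minimizer maximizes

$$\int_0^{t_f}(\boldsymbol p\cdot\boldsymbol u-h\|\boldsymbol u\|)\,dt\tag{9}$$

over $\|\boldsymbol u\|_\infty\le\kappa$. If $\boldsymbol p\equiv0$, then $\boldsymbol u=0$, which is a threshold control with a large threshold. Otherwise $\|\boldsymbol p\|^2$ is analytic and nonconstant. Indeed, equal values at $E=0$ and $E=\pi$ force $\boldsymbol m_1=0$, and then $\boldsymbol p(0)=0$. Thus $\|\boldsymbol p\|\ne h$ almost everywhere, and Eq. (8) is the only maximizer.

If $\boldsymbol d$ is on the boundary of the reachable set, a supporting functional forces $\|\boldsymbol u\|=\kappa$ almost everywhere. A smaller cost therefore places $\boldsymbol d$ in the interior. Then $\boldsymbol d/\alpha$ is reachable for some $0<\alpha<1$, and scaling its control by $\alpha$ proves the second assertion. The converse holds because a threshold control maximizes Eq. (9), while $\int\boldsymbol p\cdot\boldsymbol u\,dt$ is the same for all feasible controls. ∎

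The next two lemmas connect the linear problems with the nonlinear ones. Their proofs are in Appendix A.

**Lemma 2:** Consider subproblems with $\varepsilon\to0$ and $\boldsymbol a\to\boldsymbol a_0$, and suppose that $(\rho-R)/\varepsilon\to\chi$ and $\zeta\to0$ uniformly.

a) If they have optimal solutions, then LS$(\chi)$ has a solution $(\boldsymbol w,\boldsymbol u)$, and uniformly in $t$,

$$(\boldsymbol x-\boldsymbol x_t)/\varepsilon\to(\boldsymbol w,\dot{\boldsymbol w}),\qquad -v_{\rm ex}z/\varepsilon\to\int_0^t\|\boldsymbol u\|dt'$$

b) If LS$(\chi)$ has optimal cost less than $\kappa t_f$, they eventually have optimal solutions.

**Lemma 3:** The following hold along any vanishing sequence.

a) If $\boldsymbol u$ is admissible and $\|\boldsymbol u\|_\infty<\kappa$, then P is eventually feasible and $\limsup J^*/\varepsilon\le\int\|\boldsymbol u\|dt$.

b) If $\liminf J^*/\varepsilon$ is finite, some admissible control has at most that cost.

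c) Any sequence of $\delta$-consistent solutions has a subsequence on which $J/\varepsilon$ tends to the cost of an admissible threshold control.

By part c, a converged solution must meet the boundary conditions under the true dynamics while using a primer vector of the frozen dynamics.

To express those boundary conditions, let $\ddot{\boldsymbol\lambda}=G\boldsymbol\lambda$. Since $G$ is symmetric, Eq. (5) gives

$$\frac{d}{dt}(\boldsymbol\lambda\cdot\dot{\boldsymbol w}-\dot{\boldsymbol\lambda}\cdot\boldsymbol w)=\boldsymbol\lambda\cdot\boldsymbol u\tag{10}$$

Varying the epoch, orientation, and eccentricity of the orbit yields five periodic solutions:

$$\boldsymbol\lambda_1=\boldsymbol V_t,\qquad \boldsymbol\lambda_2=(-bY,\ X-e,\ 0),\qquad \boldsymbol\lambda_3=\big(-b(R+Y^2),\ Y(X-e),\ 0\big)/R$$

$$\boldsymbol\lambda_4=(0,0,X-e),\qquad \boldsymbol\lambda_5=(0,0,Y)$$

Here $\boldsymbol\lambda_3=b\,\partial\boldsymbol r_t/\partial e$ at fixed $t$. The scaling symmetry of Kepler's problem completes the basis with

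$$\boldsymbol\lambda_0=3(t-\pi N)\boldsymbol V_t-2\boldsymbol r_t,\qquad \|\boldsymbol\lambda_0\|\le3\pi NV_p+4\ \text{ on }[0,2\pi N]\tag{11}$$

For $\boldsymbol a_0=\boldsymbol a_{\rm ph}$, Eq. (10) turns the terminal condition into $\int\boldsymbol\lambda\cdot\boldsymbol u\,dt=\boldsymbol\lambda\cdot\dot{\boldsymbol V}_t-\dot{\boldsymbol\lambda}\cdot\boldsymbol V_t$. The right side is minus the first variation of the orbital energy along $\boldsymbol\lambda$. It vanishes for $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_5$ and equals $2/R-\|\boldsymbol V_t\|^2=1$ for $\boldsymbol\lambda_0$. The phasing conditions are thus

$$\int_0^{t_f}\boldsymbol\lambda_i\cdot\boldsymbol u\,dt=0\quad(1\le i\le5),\qquad \int_0^{t_f}\boldsymbol\lambda_0\cdot\boldsymbol u\,dt=1\tag{12}$$

For any $2\pi$-periodic control, summation over the revolutions gives

$$\int_0^{t_f}\boldsymbol\lambda_0\cdot\boldsymbol u\,dt=N\int_0^{2\pi}\bar{\boldsymbol\lambda}\cdot\boldsymbol u\,dt,\qquad \bar{\boldsymbol\lambda}=3(t-\pi)\boldsymbol V_t-2\boldsymbol r_t\tag{13}$$

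## IV. Loss of Propellant and Failure of Convergence

Define

$$\kappa_1=\frac1{6\pi L\lfloor N^2/4\rfloor},\qquad \kappa_2=\frac2{9\pi LN}$$

For $N\ge4$ one has $\kappa_1<\kappa_2$, and $\kappa_2/\kappa_1\sim N/3$ as $N\to\infty$.

**Proposition 1:** Let $0<e<1$, $N\ge4$, and $\kappa>\kappa_1$. Near $\boldsymbol a_{\rm ph}$, Problem P is feasible, and every $\delta$-consistent solution satisfies

$$J\ge\frac{3N}{3\pi V_p+4}\,J^*$$

If also $\kappa<\kappa_2$, then near $\boldsymbol a_{\rm ph}$ there is no $\delta$-consistent solution.

*Proof:* Thrust with magnitude $\kappa_1$ against $\boldsymbol V_t$ during the first $\lfloor N/2\rfloor$ revolutions, and along $\boldsymbol V_t$ during the last $\lfloor N/2\rfloor$. The five periodic moments cancel. Pairing $t$ with $t+2\pi\lceil N/2\rceil$ shows that the remaining moment in Eq. (12) is

$$6\pi\lceil N/2\rceil\lfloor N/2\rfloor L\kappa_1=1$$

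The cost is $2/(3L\lceil N/2\rceil)<1/(3N)$. By Lemma 3a, P is eventually feasible along any vanishing sequence, with $\limsup J^*/\varepsilon<1/(3N)$.

By Eqs. (12) and (13), an admissible threshold control has cost at least $1/\max\|\bar{\boldsymbol\lambda}\|\ge1/(3\pi V_p+4)$. Lemma 3c now gives the ratio.

Since $\int_0^{2\pi}R\,dt=2\pi+\pi e^2<3\pi$, the same equations also require

$$1\le N\kappa\int_0^{2\pi}\|\bar{\boldsymbol\lambda}\|dt\le N\kappa(3\pi L+6\pi)\le\kappa/\kappa_2$$

For $\kappa<\kappa_2$ there is no admissible threshold control, and Lemma 3c excludes consistent solutions. ∎

Thus, for $\kappa_1<\kappa<\kappa_2$, the procedure either meets an infeasible subproblem or runs forever, whatever its initial guess. Feasibility of the mission cannot imply convergence, even with an arbitrarily large thrust margin and an arbitrarily small separation.

## V. Sharp Propellant Ratio

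### A. Efficiency of Short Burns

For $0\le\xi\le1$, put

$$s=\sqrt{1-\xi^2},\qquad R_\xi=1+e\xi,\qquad \theta=\arccos\xi+es$$

The points $E_\mp=\pi\mp\arccos\xi$ have $X=-\xi$, $Y=\pm s$, radius $R_\xi$, and times $\pi\mp\theta$. The function

$$f(\xi)=\frac{b^2\xi}{\xi+e}\left(1+\frac{R_\xi}{s^2}\right)^2$$

is strictly increasing on $[0,1)$. Moreover,

$$f(e/3)=\frac{(1-e^2)(9+e^2)^2}{(9-e^2)^2}<1<\frac2{b^2}=f(e)$$

Hence $f=1$ has a unique root $\xi_e$, which lies in $(e/3,e)$. With all quantities evaluated at this root, define

$$S(e)=\frac{s\sqrt{R_\xi}\,\big[3\theta(e-\xi)+2s(R_\xi+b^2)\big]}{b\,(R_\xi+s^2)},\qquad C(e)=\frac{3\pi V_p}{S(e)}\tag{14}$$

The next lemma identifies $S(e)$ as the time lag that short burns of the frozen model remove per unit cost.

**Lemma 4:** For every $\gamma>0$ there is a $\Delta>0$, depending only on $e$ and $\gamma$, with the following property. Let $\boldsymbol U$ on $[0,2\pi]$ be a positive multiple of a threshold control, with $\int\|\boldsymbol U\|dt=1$. Suppose that its total burn time is at most $\Delta$ and that $|\int\boldsymbol\lambda_i\cdot\boldsymbol U\,dt|\le\Delta$ for $1\le i\le5$. Then

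$$(1-\gamma)S\le\left|\int_0^{2\pi}\bar{\boldsymbol\lambda}\cdot\boldsymbol U\,dt\right|\le(1+\gamma)S$$

*Proof:* Take any sequence of such controls with $\Delta\to0$. It suffices to find a subsequence on which the absolute value of the integral tends to $S$.

Normalize the primers to have maximum norm one. Along a subsequence they converge uniformly to a primer $\boldsymbol p$, and $\|\boldsymbol U\|dt$ converges weakly to a probability measure $\mu$. Because the burn times tend to zero, the thresholds tend to one. Consequently, $\mu$ is supported on $Z=\{E:\|\boldsymbol p(E)\|=1\}$, and $\boldsymbol U\,dt\to\boldsymbol p\,d\mu$.

First locate $Z$. If $E_1\in Z$, then $\boldsymbol p(E_1)\cdot\boldsymbol p(E)$ is a combination of $X-e$ and $Y$ that attains its maximum, one, at $E_1$. Its value and derivative there determine it:

$$\boldsymbol p(E_1)\cdot\boldsymbol p(E)=1-\frac{1-\cos(E-E_1)}{R(E_1)}\tag{15}$$

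The right side is the classical Lagrange coefficient of the orbit [12]. At $E=E_1+\pi$ it must be at least $-1$, so $R(E_1)\ge1$. If $E_2$ is another point of $Z$, the symmetry of the inner product in Eq. (15) gives $R(E_1)=R(E_2)$. Therefore $Z\subset\{E_-,E_+\}$ for some $\xi\in[0,1]$.

The limit thus consists of impulses $\boldsymbol q$ at $E_-$ and $\boldsymbol q'$ at $E_+$, with $\|\boldsymbol q\|+\|\boldsymbol q'\|=1$. If the two points coincide, take $\boldsymbol q'=0$. The five moment conditions are

$$s(q_x-q'_x)+b\xi(q_y+q'_y)=0,\qquad bs(q_x-q'_x)+(\xi+e)(q_y+q'_y)=0\tag{16}$$

$$b(R_\xi+s^2)(q_x+q'_x)+s(\xi+e)(q_y-q'_y)=0\tag{17}$$

$$(\xi+e)(q_z+q'_z)=0,\qquad s(q_z-q'_z)=0\tag{18}$$

If $s=0$, they force $\boldsymbol q=0$, which is impossible. Hence $s>0$. The determinant of Eq. (16) is $seR_\xi\ne0$, so

$$\boldsymbol q=(A,B,0),\qquad \boldsymbol q'=(A,-B,0),\qquad 4(A^2+B^2)=1$$

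Both impulses are nonzero, and Eq. (15) gives $4(A^2-B^2)=1-2s^2/R_\xi$. It follows that

$$4A^2=\xi(\xi+e)/R_\xi,\qquad 4B^2=s^2/R_\xi$$

Equation (17) reads $b(R_\xi+s^2)A=-s(\xi+e)B$. Squaring it yields $f(\xi)=1$. Thus $\xi=\xi_e$, and

$$2\boldsymbol q=\pm\frac{s}{\sqrt{R_\xi}}\left(\frac{s(\xi+e)}{b(R_\xi+s^2)},\ -1,\ 0\right)\tag{19}$$

By reflection symmetry, the limiting integral is $2\boldsymbol q\cdot\bar{\boldsymbol\lambda}(E_-)$, where

$$\bar{\boldsymbol\lambda}(E_-)=\big(3\theta s/R_\xi+2(\xi+e),\ \ 3\theta b\xi/R_\xi-2bs,\ \ 0\big)$$

The identities

$$s^2(\xi+e)-b^2\xi(R_\xi+s^2)=R_\xi^2(e-\xi),\qquad (\xi+e)^2+b^2s^2=R_\xi^2$$

reduce this product to $\pm S$, with the sign in Eq. (19). ∎

**Lemma 5:** $C(e)>3\pi/2$ for $0<e<1$. Furthermore, $C(e)\to3\pi/2$ as $e\to0$, and $C(e)\sim3\pi V_p/4$ as $e\to1$.

*Proof:* Use $2s\sqrt{R_\xi}\le R_\xi+s^2$, the identity $R_\xi+b^2=2-e(e-\xi)$, and $0<e-\xi<2e/3$. These give

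$$bS\le2s+\tfrac12(e-\xi)(3\arccos\xi+es)\le2+\frac e3\left(\frac{3\pi}2+1\right)<2(1+e)$$

Hence $S<2V_p$. As $e\to0$, one has $\xi_e\to0$ and $S\to2$. As $e\to1$, the equation $f=1$ forces $\xi_e\to1$ and $s^2/b\to\sqrt2$. Since $\theta/s\to2$, Eq. (14) then gives $S\to4$. ∎

**Table 1: Rounded values of $\xi_e$ and $C(e)$**

| $e$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| $\xi_e$ | 0.034 | 0.107 | 0.203 | 0.352 | 0.627 |
| $C(e)$ | 4.81 | 5.02 | 5.37 | 6.21 | 9.89 |

### B. Lower Bound and Its Attainment

**Proposition 2:** Given $e,\gamma\in(0,1)$, there is a $K$ such that the following hold for all $N\ge1$ and $\kappa\ge K/N$.

a) Near $\boldsymbol a_{\rm ph}$, Problem P is feasible, and every $\delta$-consistent solution satisfies

$$J\ge(1-\gamma)\,C(e)\,N\,J^*$$

b) For $\boldsymbol a=\boldsymbol a_{\rm ph}$ and $\varepsilon\to0$, there are $o(\varepsilon)$-consistent solutions with

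$$J\le(1+\gamma)\varepsilon/S(e),\qquad J\le(1+\gamma)\big[C(e)N+4/S(e)\big]J^*$$

*Proof:* Part b is proved in Appendix B. For part a, choose $\gamma'>0$ with $(1+\gamma')^{-2}>1-\gamma$.

There is a bounded control $\boldsymbol g_+$ supported in $[0,\pi]$, of cost at most $1+\gamma'$, such that

$$\int\boldsymbol\lambda\cdot\boldsymbol g_+\,dt=\boldsymbol\lambda(0)\cdot\boldsymbol j\quad\text{whenever }\ddot{\boldsymbol\lambda}=G\boldsymbol\lambda\tag{20}$$

To obtain it, spread a unit impulse over a short interval. The small errors in the six moments can be removed by a small combination of the six basis solutions, whose Gram matrix on $[0,\pi]$ is invertible. Construct $\boldsymbol g_-$ on $[-\pi,0]$ in the same way. Neither control depends on $N$.

Because $G$ is periodic, the control

$$\big[\boldsymbol g_-(t-t_f)-\boldsymbol g_+(t)\big]/(6\pi NV_p)$$

has moments $[\boldsymbol\lambda(t_f)-\boldsymbol\lambda(0)]\cdot\boldsymbol j/(6\pi NV_p)$, so it satisfies Eq. (12). Its supremum norm is less than $K/N$ for large $K$. Lemma 3a gives

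$$\limsup J^*/\varepsilon\le(1+\gamma')/(3\pi NV_p)\tag{21}$$

Now let $\boldsymbol u$ be an admissible threshold control of cost $c$, and put $\boldsymbol U=N\boldsymbol u/c$ on $[0,2\pi]$. This control has unit cost and burn time $c/(\kappa N)\le c/K$. Its five periodic moments vanish, and $\int\bar{\boldsymbol\lambda}\cdot\boldsymbol U\,dt=1/c$.

Take $\Delta$ from Lemma 4 for $\gamma'$, and require $K\ge1/(S\Delta)$. Either $c>1/S$, or the lemma applies. In both cases $c\ge1/[(1+\gamma')S]$. Lemma 3c and Eq. (21) complete the proof. ∎

For scale, take the $370\times13866$ km orbit and the 5 km initial lag used in [1], and allow $N$ revolutions. The leading-order formulas give about $0.38$ m/s for the cheapest converged solution, independently of $N$. Two tangential burns at periapsis need about $0.071/N$ m/s.

### C. Matching Upper Bound

For long flights with short burns, no initial offset is asymptotically worse than phasing.

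**Proposition 3:** Given $e,\gamma\in(0,1)$, there are $D>0$ and $N_0$ such that the following holds for all $N\ge N_0$, $\kappa>0$, and $\boldsymbol a_0\ne0$. Near $\boldsymbol a_0$, every $\delta$-consistent solution with $J\le D\,T_{\max}t_f$ satisfies

$$J\le(1+\gamma)\,C(e)\,N\,J^*$$

*Proof:* Choose $\gamma'>0$ with $(1-\gamma')(1+\gamma)>1$, take $\Delta$ from Lemma 4 for $\gamma'$, and set $D=\Delta/(2\pi)$.

Suppose that the assertion fails along a vanishing sequence. Lemma 3 provides an admissible threshold control $\boldsymbol u$ of cost $c\le D\kappa t_f$, and an admissible control $\boldsymbol u^*$ of cost at most $c/[(1+\gamma)CN]$. Here $c>0$ because $\boldsymbol a_0\ne0$. By Eq. (10), the two controls have the same six moments.

Put $\boldsymbol U=N\boldsymbol u/c$ on $[0,2\pi]$. Its burn time is at most $\Delta$, and for $1\le i\le5$,

$$\left|\int_0^{2\pi}\boldsymbol\lambda_i\cdot\boldsymbol U\,dt\right|=\frac1c\left|\int_0^{t_f}\boldsymbol\lambda_i\cdot\boldsymbol u^*dt\right|\le\frac{\|\boldsymbol\lambda_i\|_\infty}{CN}$$

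For large $N_0$ this is at most $\Delta$. Lemma 4 and Eqs. (11) and (13) then give

$$(1-\gamma')S\le\frac1c\left|\int_0^{t_f}\boldsymbol\lambda_0\cdot\boldsymbol u^*dt\right|\le\frac{S}{1+\gamma}\left(1+\frac4{3\pi NV_p}\right)$$

This is false once $N_0$ is large enough in terms of $e$ and $\gamma$. ∎

The solutions in Proposition 2b satisfy $J\le D\,T_{\max}t_f$ when $\kappa N$ is large. Therefore both the linear growth in $N$ and the coefficient $C(e)$ are exact for this class of solutions.

## VI. Termination at a Nonoptimal Trajectory

The preceding lower bounds apply whenever the iteration terminates. This section gives a mission on which termination can be proved.

Let $t_f=\pi$, so that the flight ends at apoapsis, and require only $\boldsymbol r(\pi)=\boldsymbol r_t(\pi)$. This is an instance of the general terminal constraint in [1]. Let $\boldsymbol w_c$ be any unforced solution of Eq. (5) with $\boldsymbol w_c(\pi)=0$, and set

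$$\boldsymbol a_0=\big(\boldsymbol w_c(0),\ \dot{\boldsymbol w}_c(0)-\boldsymbol j\big)\tag{22}$$

The chaser is thus one small tangential impulse short of a coasting intercept.

**Proposition 4:** Given $e,\gamma\in(0,1)$ and $\boldsymbol a_0$ as in Eq. (22), the following hold for every sufficiently large $\kappa$.

a) Near $\boldsymbol a_0$, Problem P is feasible, and every $\delta$-consistent solution satisfies

$$J\ge(1-\gamma)\,M(e)\,J^*,\qquad M(e)=\frac4{\sqrt{(1-e)(5+3e)}}$$

b) Let $\boldsymbol a=\boldsymbol a_0$, fix any $\eta>0$, and start the successive procedure from $\rho=R$ and $\zeta=\ln(1-\varepsilon t)$ with tolerance $\eta\varepsilon$. For all sufficiently small $\varepsilon$ it terminates, within a number of iterations bounded independently of $\varepsilon$.

*Proof:* Part b is proved in Appendix C. For part a, choose $\gamma'$ as in Proposition 2a. By Eq. (10), the terminal condition is equivalent to $\int\boldsymbol\lambda\cdot\boldsymbol u\,dt=\boldsymbol\lambda(0)\cdot\boldsymbol j$ for all solutions with $\boldsymbol\lambda(\pi)=0$. The control $\boldsymbol g_+$ of Eq. (20) meets it, so $\limsup J^*/\varepsilon\le1+\gamma'$ for large $\kappa$.

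Take $\boldsymbol\lambda=[(1+e)^2\boldsymbol\lambda_1-b\boldsymbol\lambda_2]/e$, and let $t_*$ be the time at which $E=\pi/2$. Substitution gives

$$\boldsymbol\lambda(\pi)=0,\qquad \boldsymbol\lambda(0)=4V_p\,\boldsymbol j,\qquad \boldsymbol\lambda(t_*)=(-2(1+e),\ b,\ 0)$$

In particular, $\|\boldsymbol\lambda(t_*)\|=4V_p/M$.

Since $\boldsymbol p=\boldsymbol m_2Y$, an admissible threshold control of cost $c$ burns on one interval of length $c/\kappa$ containing $t_*$. If $c\le M$ and $\kappa$ is large, continuity of $\boldsymbol\lambda$ gives

$$4V_p=\int_0^\pi\boldsymbol\lambda\cdot\boldsymbol u\,dt\le c\,(1+\gamma')\,4V_p/M$$

Thus $c\ge M/(1+\gamma')$ in every case, and Lemma 3c applies. ∎

For small $\eta$, part a applies to the output in part b. The factor $M(e)$ always exceeds $4/\sqrt5$. It is about 2.22 at $e=0.5$ and 2.74 at $e=0.7$, and it is unbounded as $e\to1$. The initial radius profile $\rho=R$ is the one used in Sec. VI of [1].

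## VII. Conclusions

For close-range phasing on an elliptic orbit, the propellant loss of the frozen-gravity method is a property of its converged solutions, so no rule for updating the reference can remove it. With sufficient thrust, the loss factor over $N$ revolutions is at least $C(e)N$, up to an arbitrarily small relative error. For short burns and large $N$, this is asymptotically the worst case. For $N\ge4$, a range of lower thrust leaves the mission feasible but admits no converged solution. A general guarantee of convergence or near-optimality therefore requires a different subproblem, such as one that retains the radial term of the gravity gradient.

The analysis is in continuous time, and the allowable separation is not quantified. It does not cover exactly circular orbits or active corridor, plume, and interior-point constraints. In particular, it assigns no loss factor to the numerical examples of [1].

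## Appendix A: Proofs of Lemmas 2 and 3

*Lemma 2.* For any feasible point of the subproblem, Eqs. (2) and (4) give

$$\sigma(t)\le\kappa\varepsilon\,[1+o(1)]\left(1+v_{\rm ex}^{-1}\int_0^t\sigma\,dt'\right)$$

Gronwall's inequality yields $\sigma\le\kappa\varepsilon[1+o(1)]$. The scaled displacement satisfies exactly

$$\ddot{\boldsymbol w}=-\boldsymbol w/\rho^3+\varepsilon^{-1}(R^{-3}-\rho^{-3})\,\boldsymbol r_t+\boldsymbol\tau/\varepsilon$$

The coefficient and the forcing term converge uniformly to those of Eq. (6). The terminal condition is therefore $\mathcal A_\varepsilon(\boldsymbol\tau/\varepsilon)=\boldsymbol d_\varepsilon$, where $\mathcal A_\varepsilon\to\mathcal A$ in operator norm and $\boldsymbol d_\varepsilon\to\boldsymbol d$.

Suppose first that LS$(\chi)$ has optimal cost $c<\kappa t_f$. Mix its solution with the strictly bounded control of Lemma 1. The result is a feasible control with supremum norm less than $\kappa$ and cost arbitrarily close to $c$. An $o(1)$ correction, taken in a fixed finite-dimensional subspace on which $\mathcal A$ is bijective, meets the perturbed terminal condition.

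With $\sigma=\|\boldsymbol\tau\|$, the bound in Eq. (4) eventually holds, because $z\le0$ makes its right side at least $\kappa\varepsilon[1-o(1)]$. The subproblems are thus feasible. They have minimizers by weak-* compactness, and $\limsup J/\varepsilon\le c$. This proves part b.

For part a, pass to a subsequence of minimizers on which $\boldsymbol\tau/\varepsilon\to\boldsymbol u$ and $\sigma/\varepsilon\to\bar\sigma$ weak-*. Then $\|\boldsymbol u\|\le\bar\sigma\le\kappa$, the scaled states converge uniformly, and $\boldsymbol u$ is feasible for LS$(\chi)$. If $c$ is the optimal cost of that problem, then

$$c\le\int\|\boldsymbol u\|dt\le\int\bar\sigma\,dt\le c$$

The last inequality was just proved for $c<\kappa t_f$, and it is immediate for $c=\kappa t_f$. Hence $\boldsymbol u$ is optimal and $\bar\sigma=\|\boldsymbol u\|$. Uniqueness in Lemma 1 gives convergence of the whole sequence. ∎

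*Lemma 3.* Suppose that an acceleration of size $O(\varepsilon)$ is added to inverse-square gravity. Gronwall's inequality, applied while $\|\boldsymbol r-\boldsymbol r_t\|\le(1-e)/2$, gives $\boldsymbol x-\boldsymbol x_t=O(\varepsilon)$ on all of $[0,t_f]$. The scaled displacement then obeys Eq. (5) with an $O(\varepsilon)$ remainder.

For part a, choose bounded controls $\boldsymbol u_i$ whose terminal responses under Eq. (5) form the standard basis. Apply $\boldsymbol\tau=\varepsilon(\boldsymbol u+\sum c_i\boldsymbol u_i)$. The scaled terminal error is continuous in $\boldsymbol c$ and equals $\boldsymbol c+o(1)$, uniformly on the unit ball. Brouwer's theorem gives a zero with $\boldsymbol c=o(1)$. The thrust bound eventually holds because $\|\boldsymbol u\|_\infty<\kappa$.

For part b, feasibility gives $\exp(z)\ge1-T_{\max}t_f/v_{\rm ex}$, so $\|\boldsymbol\tau\|\le\kappa\varepsilon[1+o(1)]$. Take a weak-* limit of the scaled controls of nearly optimal trajectories. It is admissible, and the cost is lower semicontinuous.

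For part c, consistency gives $\sigma\le T_{\max}(1+\delta)\exp(\delta-z)$. The derivative of $\exp(z)$ is therefore $O(\varepsilon)$, and so are $z$, $\zeta$, and $\boldsymbol\tau$. While $\|\boldsymbol r-\boldsymbol r_t\|\le(1-e)/2$, the frozen and exact gravitational accelerations differ by $O(\delta)=o(\varepsilon)$. The estimate at the start of this proof thus applies.

By the Arzelà–Ascoli theorem, $(\boldsymbol r-\boldsymbol r_t)/\varepsilon\to\boldsymbol w$ uniformly along a subsequence. Then $(\rho-R)/\varepsilon\to\chi=\boldsymbol n\cdot\boldsymbol w$. By Lemmas 1 and 2a, $\boldsymbol w$ is produced in Eq. (6) by a threshold control whose cost is $\lim J/\varepsilon$. For this $\chi$, Eq. (6) coincides with Eq. (5), so the control is admissible. ∎

## Appendix B: Proof of Proposition 2b

For $\xi$ near $\xi_e$, take

$$\boldsymbol p=-\big(\sqrt\xi\,(X-e),\ \sqrt{\xi+e}\;Y,\ 0\big),\qquad \|\boldsymbol p\|^2=(\xi+e)R_\xi-e(X+\xi)^2$$

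For small $\ell>0$, let $\boldsymbol u=\kappa\boldsymbol p/\|\boldsymbol p\|$ where $|X+\xi|<\ell$, and let $\boldsymbol u=0$ elsewhere. This is a threshold control with $h>0$. It is planar, and under $t\mapsto2\pi-t$ its first component is even and its second is odd. Its moments against $\boldsymbol\lambda_1$, $\boldsymbol\lambda_2$, $\boldsymbol\lambda_4$, and $\boldsymbol\lambda_5$ therefore vanish.

Let $T_b(\xi,\ell)$ be its burn time per revolution. Let $F_1$ and $F_2$ be the averages of $\boldsymbol\lambda_3\cdot\boldsymbol p/\|\boldsymbol p\|$ and $\bar{\boldsymbol\lambda}\cdot\boldsymbol p/\|\boldsymbol p\|$ over the burns in $[0,2\pi]$. The remaining conditions in Eq. (12) are

$$F_1=0,\qquad \kappa N\,T_bF_2-1=0\tag{B1}$$

Both averages extend continuously to $\ell=0$. Evaluation at $E_-$ gives

$$F_1(\xi,0)=s^2(\xi+e)\big(1-\sqrt{f(\xi)}\big)/R_\xi^{3/2},\qquad F_2(\xi_e,0)=S$$

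Choose a rectangle $[\xi_e-\beta,\xi_e+\beta]\times[0,\ell_0]$ on which $F_2>S/(1+\gamma/2)$, and such that $F_1$ has opposite signs on the two sides $\xi=\xi_e\mp\beta$. This choice depends only on $e$ and $\gamma$.

The second expression in Eq. (B1) equals $-1$ at $\ell=0$. It is positive at $\ell=\ell_0$ when $\kappa N\ge K$ and $K$ is large. By the Poincaré–Miranda theorem, two continuous functions with these sign changes have a common zero in the rectangle. The corresponding control is admissible, with cost $c=1/F_2<(1+\gamma/2)/S$.

Let $\boldsymbol w$ be its response in Eq. (5), and put $\chi=\boldsymbol n\cdot\boldsymbol w$. The control is feasible for LS$(\chi)$, hence optimal by Lemma 1. It has coast arcs, so $c<\kappa t_f$. Choose

$$\rho=R+\varepsilon\chi,\qquad \zeta=-\frac{\varepsilon}{v_{\rm ex}}\int_0^t\|\boldsymbol u\|dt'$$

By Lemma 2, SP$(\rho,\zeta)$ has $o(\varepsilon)$-consistent solutions with $J/\varepsilon\to c$. This proves the first inequality. Equations (11) and (12) and Lemma 3b give $\liminf J^*/\varepsilon\ge1/(3\pi NV_p+4)$, which proves the second. ∎

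## Appendix C: Proof of Proposition 4b

Define $\Phi(\chi)=\boldsymbol n\cdot\boldsymbol w$, where $\boldsymbol w$ solves LS$(\chi)$. We first show that the iterates of $\Phi$ from zero converge when $\kappa$ is large.

Let $\Gamma(t,t')$ be the impulse response of $\ddot\phi+\phi/R^3$, set to zero for $t<t'$. Then $\Gamma(\pi,t')=(1+e)Y(t')$. Let $\boldsymbol W_\chi$ solve Eq. (6) with $\boldsymbol u=0$ and initial state $\boldsymbol a_0$, and put $\boldsymbol d=-\boldsymbol W_\chi(\pi)$. Both are continuous affine functions of $\chi\in C[0,\pi]$.

For $\chi$ in a fixed ball and $\kappa$ large, Lemma 1 shows that the optimal control is $\kappa\boldsymbol d/\|\boldsymbol d\|$ on an interval $I(\|\boldsymbol d\|)$ and zero elsewhere. Here $I(m)$ is the superlevel set of $Y$ determined by

$$\kappa\int_{I(m)}\Gamma(\pi,t')\,dt'=m$$

The control is zero if $\boldsymbol d=0$. Write $g(t,t')=\Gamma(t,t')/\Gamma(\pi,t')$. The optimal trajectory is

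$$\boldsymbol w(t)=\boldsymbol W_\chi(t)+g(t,t_*)\,\boldsymbol d+\psi_t(\|\boldsymbol d\|)\,\boldsymbol d/\|\boldsymbol d\|\tag{C1}$$

where

$$\psi_t(m)=\kappa\int_{I(m)}[g(t,t')-g(t,t_*)]\,\Gamma(\pi,t')\,dt'$$

The intervals are nested, and for bounded $m$ they shrink to $t_*$ as $\kappa\to\infty$. Hence $\psi_t(0)=0$ and $|\psi_t(m)-\psi_t(m')|\le\omega|m-m'|$, with $\omega\to0$ uniformly in $t$. The last term of Eq. (C1) is then $\omega$-Lipschitz in $\boldsymbol d$. Consequently,

$$\Phi(\chi)=\chi_0+\mathcal T\chi+\Psi(\chi)$$

where $\chi_0$ and the linear operator $\mathcal T$ do not depend on $\kappa$. On any fixed ball, both the size and the Lipschitz constant of $\Psi$ tend to zero as $\kappa\to\infty$.

Explicitly, $\mathcal T\chi=\boldsymbol n\cdot\boldsymbol w$, where $\boldsymbol w$ is continuous, $\dot{\boldsymbol w}$ may jump at $t_*$, and

$$\ddot{\boldsymbol w}+\boldsymbol w/R^3=3\chi\boldsymbol n/R^3\quad(t\ne t_*),\qquad \boldsymbol w(0)=\dot{\boldsymbol w}(0)=\boldsymbol w(\pi)=0$$

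This operator maps bounded sets to bounded, uniformly Lipschitz sets, so it is compact.

Suppose that it has a complex eigenvalue $\nu$ with $|\nu|\ge1$. Substituting $\chi=\boldsymbol n\cdot\boldsymbol w/\nu$ makes the equation homogeneous, so $\boldsymbol w=0$ on $[0,t_*]$. On $[t_*,\pi]$, the function $\boldsymbol w$ is nontrivial and vanishes at both ends. Multiplying by its conjugate and integrating gives

$$\int_{t_*}^\pi\|\dot{\boldsymbol w}\|^2dt=\int_{t_*}^\pi\frac{\|\boldsymbol w\|^2-(3/\nu)|\boldsymbol n\cdot\boldsymbol w|^2}{R^3}\,dt\le4\int_{t_*}^\pi\frac{\|\boldsymbol w\|^2}{R^3}\,dt$$

Thus the first Dirichlet eigenvalue $\Lambda$ of $-\ddot y=\Lambda y/R^3$ on this interval is at most four.

On the other hand, $\phi=-XY$ is positive inside the interval and zero at its ends. Using $d/dt=R^{-1}d/dE$, one finds that in the interior

$$\ddot\phi+4\phi/R^3=-eY(1+2X^2)/R^3<0$$

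Multiply by the positive first eigenfunction $y$ and integrate by parts. The result is $(4-\Lambda)\int y\phi R^{-3}dt<0$, so $\Lambda>4$. This contradiction shows that the spectral radius of $\mathcal T$ is less than one.

Choose an equivalent norm in which $\|\mathcal T\|<1$. For large $\kappa$, $\Phi$ is a contraction of the closed ball of radius $(\|\chi_0\|+1)/(1-\|\mathcal T\|)$ into itself. Its iterates from zero therefore converge. So do the vectors $\boldsymbol d$, the optimal controls in $L^1$, and the scaled state and mass histories.

Each of these limit subproblems has cost less than $\kappa\pi$. By Lemma 2 and induction, for each fixed $k$ the $k$th iterate of the actual procedure exists when $\varepsilon$ is small, and its scaled histories tend to those of the $k$th limit iterate. Choose $k>1$ such that the limit histories at steps $k-1$ and $k$ differ by less than $\eta/2$. For all sufficiently small $\varepsilon$, the actual histories then differ by less than $\eta\varepsilon$, and the procedure stops by step $k$. ∎
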